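# Constrained Adaptive Sensing for Subspace Estimation: The Role of the Gaussian Width

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the estimation of a $d$-dimensional subspace of $\mathbb R^n$ from a stream of vectors. Each vector is seen through $m>d$ noisy linear measurements, which must be chosen from a prescribed set $\mathcal A$ of unit vectors. We assume a uniformly random subspace with $n\ge 16d$, isotropic Gaussian weights, and Gaussian sensor noise of variance $\sigma^2\ge d/n$. The set $\mathcal A$ must contain an orthonormal basis and is otherwise arbitrary. We prove upper and lower bounds on the number of vectors needed with and without adaptivity. They match up to absolute constants when the target mean squared sine error is at most $1/\log^2 n$, and up to a factor $\log n$ for errors up to $1/5$. Within these factors, adaptivity reduces the number of vectors by
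$$1+\min\{\omega^2/d,\ n\sigma^2/m\},$$
where $\omega$ is the Gaussian width of $\mathcal A$. The adaptive scheme needs no initial estimate, stores $O(nd)$ numbers, and selects its measurement vectors by linear maximization over $\mathcal A$.

## I. INTRODUCTION

Online subspace estimation seeks a low-dimensional linear model for a stream of vectors, often from only a few measurements of each [1], [2]. Ongie, Hong, Zhang and Balzano [3] proposed aiming some of these measurements at the current estimate. A better estimate then captures more signal energy, which improves the estimate further. They proved global convergence of the GROUSE algorithm with this design for noiseless data.

That design needs a sensor that can realize any measurement vector. Actual sensors read single entries, Fourier coefficients, sign patterns, or beams from a codebook. The authors of [3] therefore close by asking for an extension to entrywise sampling and, more generally, to the constrained setting of [4], where measurement vectors come from a specified set. There the current estimate is usually not an allowed measurement, and it may be almost orthogonal to every allowed one. It is not clear that the feedback survives, or which property of the set decides this.

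We answer this question for random subspaces observed in noise. For every set that contains an orthonormal basis, the deciding quantity is the Gaussian width $\omega$. If $\omega^2$ is at most of order $d$, no adaptive scheme gains more than a constant factor. If $\omega^2$ is much larger than $d$, then rounding an estimate onto the set amplifies its signal component, even when the estimate is mostly noise. Repeating this step gives the optimal gain, after a start-up period that costs at most a logarithmic factor. Since $\omega^2$ is the Dvoretzky–Milman dimension of the norm defined by the set [5], adaptivity can help only for subspaces below that dimension.

### A. Related Work

The closest result is that of Saad-Falcon, Ancelin and Romberg [6], who treat $d=1$ and $m=2$ with unconstrained measurements. For a spiked covariance, their adaptive rate is of order $n^2\sigma^2(1+\sigma^2)/\varepsilon$ and their non-adaptive lower bound is of order $n^3\sigma^4/\varepsilon$. These are the two extreme cases of our formula for $d=1$, $m=2$. Their upper bound allows a general covariance, which ours does not. We treat general $d$, $m$ and measurement sets.

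Constrained adaptive sensing was introduced for sparse vectors in [4], which shows that adaptivity gains little for some ensembles and much in other settings. Entrywise adaptive sampling has been studied for worst-case reconstruction error [7], for coherent subspaces [8], and for matrix completion when selected columns may be read in full [9]. Non-adaptive compressive covariance estimation is analyzed in [10].

An information rate that grows as learning proceeds also appears in bandit phase retrieval and related problems on the unit ball [11], [12]. Our iteration can be viewed as a noisy power method [12], [13] with a rounding step. A Gaussian width of the action set arises in linear best-arm identification [14], where it measures the difficulty of the problem. Here it measures a resource. To our knowledge, no earlier work determines the value of adaptivity in subspace estimation for a general measurement set.

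## II. PROBLEM FORMULATION

Let $U\in\mathbb R^{n\times d}$ have orthonormal columns spanning the unknown subspace $S$. At time $t$ we observe
$$y_t=A_tUw_t+\sigma z_t\in\mathbb R^m. \tag{1}$$
Every row of $A_t$ belongs to a compact set $\mathcal A$ of unit vectors, called the *dictionary*. As in [4], rows may be repeated. They satisfy the per-row energy normalization of [3].

A scheme is *adaptive* if $A_t$ may depend on $y_1,\dots,y_{t-1}$, and *non-adaptive* otherwise. Both kinds may be randomized and know $d$, $\sigma$ and $\mathcal A$. The error of a $d$-dimensional estimate with orthogonal projector $\widehat P$ is
$$\operatorname{err}=\frac1d\|(I-\widehat P)U\|_F^2=\frac1d\sum_{k=1}^d\sin^2\phi_k ,$$
where the $\phi_k$ are its principal angles with $S$.

Changing the sign of a row has no effect, so we take $\mathcal A=-\mathcal A$. Define
$$F(v)=\max_{a\in\mathcal A}a\cdot v,\qquad \omega=\mathbb E F(g),\quad g\sim\mathcal N(0,I_n).$$
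The function $F$ is a $1$-Lipschitz seminorm, and the Gaussian width satisfies $\omega\le\sqrt n$. We also write
$$G=\sqrt n\,U,\qquad \tau=n\sigma^2,\qquad \ell=\log(2+\omega^2/d),$$
and $G_i\in\mathbb R^d$ for the $i$th row of $G$. The symbols $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

## III. CONSTRAINED ADAPTIVE SENSING

Suppose that $\mathcal A$ contains an orthonormal basis, and take it as the coordinate basis $e_1,\dots,e_n$. Suppose also that $d<m\le n$. We multiply all measurements by $\sqrt n$.

### A. Anchors, sweeps and comparisons

An *anchor* is a vector $a\in\mathcal A$ that we measure repeatedly. Its *signature* is $h=G^Ta\in\mathbb R^d$. A fixed anchor has $\mathbb E|h|^2=d$. The aim of adaptation is to find anchors with larger signatures that point in all directions.

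Put $p=\lfloor m/2\rfloor$ and $q=\min\{p,d\}\ge d/2$. A *group* consists of at most $q$ anchors. Each is repeated $\lfloor p/q\rfloor$ times, so a group occupies at most $p$ rows. Averaging the repeats gives, for each anchor, a *reading*
$$s_t=h\cdot w_t+\kappa\zeta_t,\qquad \zeta_t\sim\mathcal N(0,1),\qquad \kappa^2=\frac{\tau}{\lfloor p/q\rfloor}\asymp\frac{\tau d}{m}. \tag{2}$$
We may also combine the readings of a group with a coefficient vector of norm at most one. After adding independent noise to restore the variance $\kappa^2$, this is again a reading of the form (2). Its signature is the same combination of the signatures.

A *sweep of length $N$* reads one group while the other $p$ rows cycle through blocks of coordinates, each block being read $N$ times. It uses $N\lceil n/p\rceil\le CNn/m$ vectors. Coordinate $i$ returns $u_{ti}=G_i\cdot w_t+\sqrt\tau z_{ti}$. For each reading, the sweep outputs the vector $v\in\mathbb R^n$ with
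$$v_i=\frac1N\sum_{t:\ i\text{ is read}}u_{ti}s_t .$$
This is an unbiased estimate of $Gh$.

A *comparison of length $N$* reads two groups simultaneously for $N$ time steps. If their signature matrices are $H_1$ and $H_2$, the sample cross-covariance of the readings estimates $H_1^TH_2$. The two groups may contain the same anchors, since distinct rows have independent noise.

### B. Proposed adaptive measurement design

The basic step takes $J$ readings, a radius $R$ and a growth factor $\theta\ge1$.

**Boost$(R,\theta)$.** Put $\nu=\omega/\theta$ and
$$N=\Big\lceil\theta^2\Big(\tau+\frac{J\tau\kappa^2}{\omega^2}+\frac{(R+\kappa)^2(d+\log n)}{d\ell}\Big)\Big\rceil. \tag{3}$$
Run a separate sweep of length $N$ for each reading and add the outputs. Add independent Gaussian dither of variance $\nu^2-J\tau\kappa^2/N\ge0$ to every entry, and call the result $v$. Return an anchor $a\in\arg\max_{a\in\mathcal A}a\cdot v$.

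The idea is that $v$ resembles $Gh+\nu g$. Its maximizer has inner product about $\nu\omega$ with $v$, and regressing $G$ on $v$ suggests a new signature near $(\omega/\nu)h=\theta h$.

Fix a large integer $C_0$ and large constants $B$ and $C_*$, chosen in that order. The *reference anchors* are $e_1,\dots,e_K$, where $K=\min\{C_0d,n\}$. They form at most $2C_0$ groups. Let $H_0\in\mathbb R^{d\times K}$ be their signature matrix, and put $O=H_0^T/\sqrt K$. Define
$$\varrho_k=2^{k-1}B\sqrt{d\ell},$$
and let $\varrho$ be the first $\varrho_k$ that is at least $\min\{\omega/B,\kappa\}$.

The next routine takes a unit vector $f\in\mathbb R^d$. It uses a matrix $W\in\mathbb R^{K\times d}$ with orthonormal columns, computed in Algorithm 1.

**Steer$(f)$.** Within each reference group, combine the readings using the corresponding entries of $Wf$. Apply Boost$(2\sqrt K,\varrho_1/\sqrt K)$ to these readings. Then, for $k=1,2,\dots$ while $\varrho_k<\varrho$, apply Boost$(2\varrho_k,2)$ to the latest anchor. Return the last anchor.

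Up to $d$ calls of Steer run in parallel. They share the reference sweeps, and their later anchors fit into two groups.

**Algorithm 1** (target error $\varepsilon$). If $\min\{\omega^2,\kappa^2\}<C_*d$, keep the reference anchors, set $D=d$, and go to step 3. Otherwise set $D=\varrho^2$ and start at step 1.

1. Estimate $OO^T$ by comparisons of length $\lceil C\kappa^4/d\rceil$, and symmetrize. Let $W$ hold the top $d$ eigenvectors. Set $M_0=0\in\mathbb R^{d\times d}$ and $t_i=\frac12+2^{-i-1}$.
2. For $i=0,\dots,I-1$, where $I=\lceil\log_8(300/\varepsilon)\rceil$:
   - Take orthonormal eigenvectors $f_j$ of $M_i$ for all eigenvalues below $t_{i+1}$. Halt if there are more than $4^{1-i}d$ of them.
   - Run Steer$(f_j)$ for each $j$ and keep the resulting anchor. Call its signature $h_j$.
   - Put $b_i^2=\min\{32^{-2},\,2^i\varepsilon/300\}$. Estimate $W^TOh_j/\varrho$ by comparisons with the reference groups of length $\lceil C\kappa^2(1+\kappa^2/\varrho^2)/b_i^2\rceil$. Call the estimate $\hat h_j$.
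   - Set $M_{i+1}=M_i+\sum_j\hat h_j\hat h_j^T$.
3. Sweep all kept anchors with length $\lceil C\tau(1+\kappa^2/D)/\varepsilon\rceil$. Output the top $d$-dimensional left singular subspace of the matrix of sweep outputs.

The algorithm keeps $O(d)$ anchors and stores $O(nd)$ numbers. It makes $O(d\ell)$ linear maximizations over $\mathcal A$.

## IV. MAIN RESULTS

We work under the following assumptions.

**Assumption 1.** The matrix $U$ is uniformly distributed among $n\times d$ matrices with orthonormal columns. The vectors $w_t\sim\mathcal N(0,I_d)$ and $z_t\sim\mathcal N(0,I_m)$ are independent of each other, over time, and of $U$.

**Assumption 2.** The dictionary contains an orthonormal basis. Moreover $d<m\le n$, $n\ge16d$ and $\sigma^2\ge d/n$.

The last condition says that the noise is at least as strong as the mean signal in one non-adaptive measurement.

**Definition 1.** Let $T_{\rm ad}(\varepsilon)$ be the least number of vectors with which some adaptive scheme achieves $\mathbb P(\operatorname{err}\le\varepsilon)\ge3/4$. Define $T_{\rm na}(\varepsilon)$ in the same way for non-adaptive schemes.

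Our first result describes one step of the feedback loop. The signatures entering the step may depend on $U$ in any way.

**Lemma 1.** Let Assumptions 1 and 2 hold, and let $J\le2C_0$. Suppose that
$$\delta:=\frac{\sqrt{d\ell}}{\theta R}+\Big(\frac{\theta R}{\omega}\Big)^2\le c .$$
Apply Boost$(R,\theta)$ to readings with signatures $h_1,\dots,h_J$, chosen using any past observations. Outside an event of probability at most $e^{-10d\ell}+n^{-10}$, if $\max_j|h_j|\le R$ then the returned anchor satisfies
$$\Big|G^Ta-\theta\sum_jh_j\Big|\le C\theta R\sqrt\delta. \tag{4}$$
The constants $c,C$ depend only on $C_0$.

Thus rounding onto the dictionary lengthens a signature and nearly preserves its direction. This works for lengths from about $\sqrt{d\ell}$ up to about $\omega$.

To state the main theorem, define
$$Q(D)=\frac{n^2\sigma^2}{m}\Big(1+\frac{nd\sigma^2}{mD}\Big),\qquad 
\Lambda=\ell+\min\Big\{\frac1m,\frac{\omega^2}{nd\sigma^2}\Big\}\log n .$$
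We always have $\Lambda\le C\log n$, and $\Lambda\le2\ell$ when $\sigma\ge1$.

**Theorem 1.** Under Assumptions 1 and 2, for every $0<\varepsilon\le1/5$,
$$T_{\rm na}(\varepsilon)\asymp\frac{Q(d)}{\varepsilon} \tag{5}$$
and
$$c\,\frac{Q(d+\omega^2)}{\varepsilon}\ \le\ T_{\rm ad}(\varepsilon)\ \le\ C\,Q(d+\omega^2)\Big(\frac1\varepsilon+\Lambda\log\frac1\varepsilon\Big). \tag{6}$$
Algorithm 1 attains the upper bound in (6). The constants do not depend on $\mathcal A$.

The two sides of (6) agree up to constants when $\varepsilon\le1/\log^2n$. For larger $\varepsilon$ they differ by at most a factor $C\Lambda$. The theorem also covers the determinant similarity $\prod_k\cos^2\phi_k$ used in [2], [3]. This quantity lies between $1-d\operatorname{err}$ and $e^{-d\operatorname{err}}$, so a target similarity $\zeta^*\in[0.9,1)$ corresponds to $\varepsilon\asymp(1-\zeta^*)/d$.

**Corollary 1.** Under the hypotheses of Theorem 1, put $\gamma=1+\min\{\omega^2/d,\ n\sigma^2/m\}$. Then
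$$\frac{c\,\gamma}{1+\Lambda\varepsilon\log(1/\varepsilon)}\le\frac{T_{\rm na}(\varepsilon)}{T_{\rm ad}(\varepsilon)}\le C\gamma .$$

Indeed, with $x=n\sigma^2/m$ and $y=\omega^2/d$, we have $Q(d)/Q(d+\omega^2)=1+xy/(1+x+y)\asymp\gamma$.

Standard width estimates give the following gains when $\varepsilon\le1/\log^2 n$ and $n\sigma^2/m\ge\omega^2/d$.

| Dictionary | Order of $\omega^2$ | Order of the gain |
|---|---|---|
| Single entries, or any one orthonormal basis | $\log n$ | $1+(\log n)/d$ |
| All $s$-sparse unit vectors | $s\log(en/s)$ | $1+s\log(en/s)/d$ |
| Separable vectors $a\otimes b$, with $a,b\in\mathbb R^{\sqrt n}$ | $\sqrt n$ | $1+\sqrt n/d$ |
| Normalized sign vectors, $n$ a power of two | $n$ | $n/d$ |
| All unit vectors | $n$ | $n/d$ |

Adaptive entrywise sampling therefore gains an unbounded factor when $d=o(\log n)$, although a random subspace is incoherent. It gains only a constant once $d\ge\log n$. Sign vectors are as good as unconstrained measurements. Finally, $\omega^2\le2\log|\mathcal A|$ for a finite symmetric dictionary. Hence any gain $\gamma$ above a fixed constant requires a codebook of at least $e^{cd\gamma}$ vectors.

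## V. PROOFS

### A. Preliminaries

We use four standard facts; see [15] for (F1) and (F2), and [16] for (F3).

**(F1)** Let $X$ be a centered Gaussian vector with covariance between $b_-^2I$ and $b_+^2I$. For convex $\Psi$,
$$\mathbb E\Psi(b_-g)\le\mathbb E\Psi(X)\le\mathbb E\Psi(b_+g).$$
Also $\|F(X)-\mathbb EF(X)\|_{L^t}\le Cb_+\sqrt t$ for $t\ge1$.

**(F2)** The singular values of a standard Gaussian $k\times d$ matrix, $k\ge d$, lie within $\sqrt d+s$ of $\sqrt k$ with probability at least $1-2e^{-s^2/2}$. The smallest has mean at least $\sqrt k-\sqrt d$. If $N\ge k+t$, the sample covariance of $N$ standard Gaussian vectors in $\mathbb R^k$ is within $C\sqrt{(k+t)/N}$ of $I$ in operator norm, with probability at least $1-e^{-t}$.

**(F3)** If $\Psi$ is $r$-Lipschitz in Frobenius norm, then $|\Psi(G)-\mathbb E\Psi(G)|\le Cr\sqrt t$ with probability at least $1-2e^{-t}$.

**(F4)** A standard Gaussian $n\times d$ matrix can be written as $Z=G\Gamma$, where $\Gamma=(Z^TZ/n)^{1/2}$ is independent of $G$. By symmetry and (F2), $\mathbb E\Gamma=\beta I$ with $\beta\ge1-\alpha$, where $\alpha=\sqrt{d/n}\le1/4$.

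For $\xi\in\mathbb R^n$ write $\varphi_\xi(r)=\mathbb E_gF(\xi+rg)$. The next lemma replaces $G$ by a Gaussian matrix. Its upper bound uses the comparison argument of Tropp [17].

**Lemma 2.** Fix $\xi\in\mathbb R^n$ and $y_1,\dots,y_n\in\mathbb R^d$ with $0\le r_-\le|y_i|\le r_+$. Put $X=(G_i\cdot y_i)_{i\le n}$. For $t\ge d$, with probability at least $1-2e^{-t}$,
$$\varphi_\xi\Big(\frac{r_-}{1+\alpha}\Big)-Cr_+\sqrt t\ \le\ F(\xi+X)\ \le\ \varphi_\xi\Big(\frac{r_+}{1-\alpha}\Big)+Cr_+\sqrt t .$$

*Proof.* The function $\Psi(G)=F(\xi+X)$ is convex and $r_+$-Lipschitz on $\mathbb R^{n\times d}$. By (F3), it suffices to bound its mean. Jensen's inequality, (F4) and (F1) give
$$\mathbb E\Psi(G)\le\mathbb E\Psi(Z/\beta)\le\varphi_\xi\big(r_+/(1-\alpha)\big).$$

For the lower bound, put $\Gamma'=\Gamma/\max\{1+\alpha,\|\Gamma\|\}$. This contraction is a convex combination of orthogonal matrices, and the law of $G$ is invariant under right multiplication by those. Hence $\mathbb E\Psi(G\Gamma')\le\mathbb E\Psi(G)$. By (F2),
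$$\mathbb E\|Z/(1+\alpha)-G\Gamma'\|_F\le\sqrt{nd}\;\mathbb E(\|\Gamma\|-1-\alpha)_+\le C\sqrt d .$$
So $\mathbb E\Psi(G)\ge\mathbb E\Psi(Z/(1+\alpha))-Cr_+\sqrt d$, and (F1) completes the proof. ∎

The second lemma shows that, around a typical noise vector, $\varphi_\xi$ is nearly quadratic with curvature set by $\omega$. The fluctuations are proportional to $r$, although $F(\xi)$ itself can fluctuate much more.

**Lemma 3.** Let $\xi\sim\mathcal N(0,\Sigma)$ with $\|\Sigma/\nu^2-I\|\le\eta\le1/2$. Let $0\le r\le\nu$ and $t\ge1$. With probability at least $1-e^{-t}$,
$$\Big|\varphi_\xi(r)-F(\xi)-\frac{\omega r^2}{2\nu}\Big|\le Cr\sqrt t+C\Big(\eta+\frac{r^2}{\nu^2}\Big)\frac{\omega r^2}{\nu}.$$

*Proof.* Let $a(v)$ be a measurable maximizer in the definition of $F(v)$. It is a subgradient of $F$ at $v$, so
$$\varphi_\xi(r)-F(\xi)=\mathbb E_g\int_0^r a(\xi+sg)\cdot g\,ds. \tag{7}$$
Fix $s\le r$. Put $v=\xi+sg$ and $\eta'=\eta+r^2/\nu^2$. Gaussian regression gives
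$$g=s(\Sigma+s^2I)^{-1}v+g',$$
where $g'$ is independent of $v$ and has covariance at most $I$. Write $(\Sigma+s^2I)^{-1}=(I+E)/\nu^2$, so that $\|E\|\le2\eta'$. Then
$$a(v)\cdot g=\frac{s}{\nu^2}\big(F(v)+a(v)\cdot Ev\big)+a(v)\cdot g' .$$

By (F1), $\|F(v)-\nu\omega\|_{L^t}\le C\nu(\eta'\omega+\sqrt t)$. Since $|a(v)\cdot Ev|\le F(Ev)$, the term $a(v)\cdot Ev$ has $L^t$ norm at most $C\eta'\nu(\omega+\sqrt t)$. Given $v$, the last term is centered Gaussian with variance at most one. Therefore
$$\|a(v)\cdot g-s\omega/\nu\|_{L^t}\le C(\sqrt t+\eta's\omega/\nu).$$
Insert this in (7) and apply the inequalities of Jensen and Minkowski. Markov's inequality for the $t$th moment gives the claim. ∎

### B. Proof of Lemma 1

The maximizer is a discontinuous function of $v$, and the signatures depend on $G$. We handle both difficulties by approximating a convex function uniformly over all possible signatures and then passing to its subgradients.

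*Step 1: the sweep output.* The fresh variables $w_t,\zeta_t,z_{ti}$ and the dither are independent of $G$ and the past. This also holds for combined readings, because the conditional law of these variables given $G$ and the past is always the same.

Let $\widehat C_{ji}$ be the sample covariance of $(w_t,\zeta_t)$ over the times when sweep $j$ reads coordinate $i$. By (F2), with probability at least $1-n^{-10}$,
$$\max_{j,i}\|\widehat C_{ji}-I\|\le\eta:=C\sqrt{(d+\log n)/N}.$$
Condition on values of all $(w_t,\zeta_t)$ for which this holds. By (3),
$$\eta(R+\kappa)\le C\delta R. \tag{8}$$

For any $\mathbf h=(h_1,\dots,h_J)$, with $h=\sum_jh_j$, the vector formed by Boost would be
$$v_i=G_i\cdot(h+\Delta_i(\mathbf h))+\xi_i(\mathbf h). \tag{9}$$
Here $\Delta_i(\mathbf h)$ consists of the first $d$ entries of $\sum_j(\widehat C_{ji}-I)(h_j,\kappa)$. The term $\xi_i(\mathbf h)$ is the dither plus
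$$\frac{\sqrt\tau}N\sum_j\sum_tz_{ti}(h_j\cdot w_t+\kappa\zeta_t),$$
where $t$ runs over the times when sweep $j$ reads coordinate $i$. Both $\Delta_i$ and $\xi$ are affine in $\mathbf h$.

Fix $\mathbf h$ with all $|h_j|\le R$. By (8), $|\Delta_i(\mathbf h)|\le C\delta R$. The vector $\xi(\mathbf h)$ is independent of $G$ and has independent centered Gaussian entries. Their variances are
$$\nu^2+\frac\tau N\sum_j\big[(h_j,\kappa)^T\widehat C_{ji}(h_j,\kappa)-\kappa^2\big].$$
We have $\tau/N\le1$, $J\tau\kappa^2/N\le\nu^2$ and $R^2/\nu^2\le\delta$. So these variances are within $C\delta\nu^2$ of $\nu^2$.

*Step 2: a pointwise estimate.* For $|y|\le(J+1)R$ define
$$\Phi(y,\mathbf h)=F\Big(\big(G_i\cdot(y+\Delta_i(\mathbf h))\big)_i+\xi(\mathbf h)\Big)-F(\xi(\mathbf h)).$$
Take $t=C_1d\ell$, with $C_1$ a constant to be chosen. Apply Lemma 2 conditionally on $\xi(\mathbf h)$, with $r_\pm=(|y|\pm C\delta R)_+$. Then apply Lemma 3 at the two radii $r_\pm/(1\mp\alpha)$.

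These radii are within $C\delta R$ of $|y|$, because $\alpha\le\sqrt d/\omega\le C\delta$. They are at most $\nu$, because $\delta$ is small. Also $\omega/\nu=\theta$ and $R\sqrt t\le C\theta R^2\delta$. Thus, with probability at least $1-4e^{-t}$,
$$\Big|\Phi(y,\mathbf h)-\frac\theta2|y|^2\Big|\le C\theta R^2\delta. \tag{10}$$

*Step 3: uniformity.* Consider an increment $(y-y',\mathbf h-\mathbf h')$. The resulting change in $\Phi$ is at most
$$F\Big(\big(G_i\cdot(y-y'+\Delta_i(\mathbf h)-\Delta_i(\mathbf h'))\big)_i\Big)+2F(\xi(\mathbf h)-\xi(\mathbf h')).$$
This expression is a seminorm of the increment. For a fixed unit increment, Lemma 2 with $\xi=0$ and (F1) bound it by $C(\omega+\sqrt t)\le C\omega$, with probability at least $1-3e^{-t}$. A $1/2$-net of the unit sphere in $\mathbb R^{(J+1)d}$ extends the bound to all increments. Hence $\Phi$ is $C\omega$-Lipschitz. So is $\theta|y|^2/2$ on our domain, since $\theta R\le\omega$.

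Now take a net of that domain with mesh $R\sqrt d/\omega$. It has at most $(C\omega/\sqrt d)^{(J+1)d}\le e^{Cd\ell}$ points, with a constant independent of $C_1$. Passing to the nearest net point costs at most $CR\sqrt d\le C\theta R^2\delta$. For $C_1$ large, a union bound shows that (10) holds on the whole domain with probability at least $1-e^{-10d\ell}$.

*Step 4: the anchor.* On this event we may substitute the actual signatures, however they were chosen. By (9), $G^Ta$ is a subgradient of $\Phi(\cdot,\mathbf h)$ at $y=h$. For a unit vector $u$ and $s=R\sqrt\delta$,
$$s\,u\cdot G^Ta\le\Phi(h+su,\mathbf h)-\Phi(h,\mathbf h)\le\theta s\,u\cdot h+\frac{\theta s^2}2+C\theta R^2\delta .$$
Dividing by $s$ and maximizing over $u$ proves (4). ∎

### C. Upper bounds in Theorem 1

By (2), $Q(D)\asymp(n\tau/m)(1+\kappa^2/D)$. We first analyze step 3 of the algorithm.

**Lemma 4.** Condition on $G$ and on a list of at most $Cd$ anchors. Suppose their signature matrix $H$ satisfies $\|H\|_F^2\le CDd$, and that all but at most $\varepsilon d/2$ of its $d$ singular values are at least $c\sqrt D$. Then step 3, with a sufficiently large constant, uses $O(Q(D)/\varepsilon)$ vectors and has $\operatorname{err}\le\varepsilon$ with probability at least $0.99$.

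*Proof.* Let $Y$ be the matrix of outputs from sweeps of length $N$. Its mean is $GH$. For centered jointly Gaussian $u,s$ we have $\operatorname{Var}(us)\le2\,\mathbb Eu^2\,\mathbb Es^2$. Since $\sum_i|G_i|^2=nd\le n\tau$,
$$\mathbb E\|Y-GH\|_F^2\le\frac2N\sum_{i,j}(|G_i|^2+\tau)(|h_j|^2+\kappa^2)\le\frac{Cn\tau d(D+\kappa^2)}N .$$
The matrix $GH$ has rank at most $d$, so $\|(I-\widehat P)Y\|_F\le\|Y-GH\|_F$. Hence $\|(I-\widehat P)GH\|_F\le2\|Y-GH\|_F$. Expanding in the left singular vectors of $H$ gives
$$\operatorname{err}\le\frac\varepsilon2+\frac{C\|Y-GH\|_F^2}{ndD}.$$
Markov's inequality gives the error bound. There are $O(1)$ groups, which gives the count of vectors. ∎

*Non-adaptive schemes.* Put $\delta_0=1/250$. By (F2) and (F4), we can choose $C_0$ so that, with probability at least $0.99$,
$$\text{all singular values of }O\text{ lie in }[1-\delta_0,1+\delta_0]. \tag{11}$$
If $K=n$, then $O=U$ and this is automatic. Lemma 4 with $H=H_0$ and $D=d$ proves the upper bound in (5).

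If $\min\{\omega^2,\kappa^2\}<C_*d$, then $Q(d)\le CQ(d+\omega^2)$, so the upper bound in (6) follows as well. From now on assume $\min\{\omega^2,\kappa^2\}\ge C_*d$ and (11). Write
$$Q=Q(d+\omega^2)\asymp\frac{n\kappa^2}{d}\Big(1+\frac{\kappa^2}{\omega^2}\Big).$$
For $C_*$ large we have $K=C_0d\le\kappa^2$ and $\varrho_1\le\omega/B$. Consequently
$$\min\{\omega/B,\kappa\}\le\varrho\le2\omega/B .$$

*Accuracy of comparisons.* In a comparison, the weights and the two noise vectors together form a standard Gaussian vector of dimension at most $3d$. Apply (F2) to it with $t=C_2d$. With probability at least $1-e^{-C_2d}$, the estimation error $E$ satisfies, for all $x$ and $y$,
$$|x^TEy|\le C\sqrt{d/N}\,(|H_1x|+\kappa|x|)(|H_2y|+\kappa|y|). \tag{12}$$
Phase $i$ is empty or halts if $4^{1-i}d<1$. So the algorithm makes $O(\log 2d)$ comparisons. For $C_2$ large, (12) holds for all of them with probability at least $0.99$.

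In step 1, (12) bounds the operator norm error in $OO^T$ by $C\kappa^2/\sqrt{dN}$, which is at most $\delta_0$ for the stated length. This step uses $O(\kappa^4/d)=O(Q)$ vectors, since $\omega^2\le n$. Put $L=W^TO$. Weyl's inequality and (11) give
$$\|LL^T-I\|\le5\delta_0. \tag{13}$$

In step 2, provided $|h_j|\le2\varrho$, (12) gives
$$|\hat h_j-Lh_j/\varrho|\le\frac{C\kappa}{\sqrt N}\Big(1+\frac\kappa\varrho\Big)\le b_i. \tag{14}$$
The comparisons in phase $i$ use $O(Q/b_i^2)$ vectors. Over all phases they use $O(Q/\varepsilon)$.

*Steering.* The algorithm calls Steer at most $\sum_i4^{1-i}d\le6d$ times. Each call uses Boost at most $1+\ell$ times. The $k$th use has $\theta R=2\varrho_k$, so its parameter in Lemma 1 is
$$\delta_k=\frac{\sqrt{d\ell}}{2\varrho_k}+\frac{4\varrho_k^2}{\omega^2}.$$
The two terms are geometric in $k$, and therefore $\sum_k\sqrt{\delta_k}\le CB^{-1/2}$. For $B$ large, Lemma 1 applies to every use. For $C_*$ large, the union of its exceptional events has probability at most $0.01$.

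The combined reference readings have signatures of norm at most $2\sqrt K$. Their sum is $H_0Wf=\sqrt K\,L^Tf$. Let $h^{(k)}$ be the signature after the $k$th Boost. Induction using (4) gives
$$|h^{(k)}/\varrho_k-L^Tf|\le C\sum_{j\le k}\sqrt{\delta_j}\le\delta_0$$
for $B$ large. At each stage this implies $|h^{(k)}|\le2\varrho_k$, which is the hypothesis needed for the next stage. By (13), the final signature satisfies
$$|h|\le2\varrho,\qquad|Lh/\varrho-f|\le7\delta_0\le1/32. \tag{15}$$

Every use of Boost has $R\le2\kappa$, and $\sum\theta^2\le C\ell$ within one call of Steer. By (3), the parallel calls in one phase therefore use at most
$$\frac{Cn}{m}\Big[\ell\tau\Big(1+\frac{\kappa^2}{\omega^2}\Big)+\frac{\kappa^2(d+\log n)}d\Big]\le C\ell Q+\frac{Cn\tau\log n}{m^2}\le C\Lambda Q$$
vectors.

*Covering all directions.* Accuracy $1/32$ for each anchor does not by itself control the small singular values of the signature matrix. This is the purpose of the successive phases. Define
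$$V_i=\operatorname{tr}(t_iI-M_i)_+,$$
where $(\cdot)_+$ is the positive part of a symmetric matrix. Then $V_0=d$.

In phase $i$, let $\mu_j$ be the eigenvalue of $f_j$, and put $\lambda_j=t_{i+1}-\mu_j\in(0,1]$. Then $\sum_j\lambda_j\le V_i$. The number of selected directions is at most $V_i/(t_i-t_{i+1})=2^{i+2}V_i$. By (14) and (15), $\hat h_j=f_j+o_j$ with $|o_j|\le1/16$. Since $M_i+\sum_j\lambda_jf_jf_j^T\succeq t_{i+1}I$,
$$M_{i+1}\succeq M_i+\sum_j\lambda_j\hat h_j\hat h_j^T\succeq t_{i+1}I+\sum_j\lambda_j(f_jo_j^T+o_jf_j^T).$$
The trace of the positive part is monotone and is bounded by the nuclear norm. Hence
$$V_{i+1}\le2\sum_j\lambda_j|o_j|\le V_i/8 .$$
By induction, $V_i\le8^{-i}d$. Phase $i$ thus selects at most $4^{1-i}d$ directions, and the algorithm does not halt.

Let $H$ and $\widehat H$ collect all kept signatures and their estimates, so that $M_I=\widehat H\widehat H^T$. We have $t_I\ge1/2$ and $V_I\le\varepsilon d/300$. So at most $4\varepsilon d/300$ singular values of $\widehat H$ are below $1/2$. By (14),
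$$\|\widehat H-LH/\varrho\|_F^2\le\sum_i4^{1-i}d\,b_i^2\le8\varepsilon d/300 .$$
By Mirsky's inequality, the ordered singular values of $\widehat H$ and $LH/\varrho$ differ by more than $1/4$ at no more than $128\varepsilon d/300$ indices. Since $\|L\|\le2$, all but at most $\varepsilon d/2$ singular values of $H$ are at least $\varrho/8$.

Lemma 4 now applies with $D=\varrho^2$, and $Q(\varrho^2)\le CQ$. The total number of vectors is at most $C(Q/\varepsilon+I\Lambda Q)$, and the total failure probability is at most $0.04$. This proves the upper bound in (6). ∎

### D. Lower bounds in Theorem 1

We use the integration by parts behind the van Trees inequality [18], [19], on the Grassmannian. A cutoff converts it into a bound in probability. Tangent vectors at $S$ are matrices $\Delta$ with $U^T\Delta=0$, with the Frobenius norm. Let $\mathcal I$ be the expected squared norm of the gradient of the log-likelihood of all $T$ observations. The expectation includes $U$ and any randomization of the scheme.

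*Information required.* For a fixed estimate $\widehat P$, put $f=d-\operatorname{tr}(\widehat PUU^T)=d\operatorname{err}$. Its gradient is $-2(I-UU^T)\widehat PU$, so
$$|\nabla f|^2=4\sum_k\sin^2\phi_k\cos^2\phi_k\le4f .$$
Rotate a column $u$ of $U$ towards a unit vector $u'\perp S$. The second derivative of $f$ along this geodesic is $2(u^T\widehat Pu-u'^T\widehat Pu')$. Summing over orthonormal bases of $S$ and $S^\perp$ gives
$$\operatorname{div}\nabla f=2(nd-nf-d^2).$$

Let $b=2\varepsilon d$ and $\psi=(1-f/b)_+$, and consider the Lipschitz vector field $X=\psi\nabla f$. Then $|X|^2\le4f\psi^2\le b$. Because $\varepsilon\le1/5$ and $d\le n/16$, almost everywhere
$$\operatorname{div}X\ge nd\,\psi-4 .$$
On the event $\operatorname{err}\le\varepsilon$ we have $\psi\ge1/2$. A successful scheme therefore has $\mathbb E\operatorname{div}X\ge3nd/8-4\ge nd/8$.

For each outcome of the observations, integrate by parts against the likelihood and the uniform prior. Then apply the Cauchy–Schwarz inequality to obtain
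$$\frac{nd}8\le\mathbb E\operatorname{div}X=-\mathbb E\langle X,\nabla\log\text{-likelihood}\rangle\le\sqrt{b\,\mathcal I}.$$
Thus
$$\mathcal I\ge\frac{n^2d}{128\,\varepsilon}. \tag{16}$$

*Information available.* Given the past and $U$, an observation with matrix $A$ is $\mathcal N(0,\Sigma)$, where $\Sigma=\sigma^2I+AUU^TA^T$. Its Fisher information in direction $\Delta$ is
$$\tfrac12\|\Sigma^{-1/2}A(\Delta U^T+U\Delta^T)A^T\Sigma^{-1/2}\|_F^2\le2\|\Sigma^{-1/2}A\Delta U^TA^T\Sigma^{-1/2}\|_F^2 .$$
The sum over an orthonormal basis of tangent directions is at most
$$2\|\Sigma^{-1/2}A\|_F^2\,\|\Sigma^{-1/2}AU\|_F^2\le\frac{2m}{\sigma^2}\min\Big\{\frac{\|AU\|_F^2}{\sigma^2},\,d\Big\}. \tag{17}$$
Scores at different times are martingale differences, so their expected squared norms add.

For a non-adaptive scheme, $\mathbb E\|A_tU\|_F^2=md/n$. For any scheme,
$$\|A_tU\|_F^2\le\frac mn\max_{a\in\mathcal A}|G^Ta|^2 .$$
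Chevet's inequality [15] gives $\mathbb E\max_a|Z^Ta|\le\omega+\sqrt d$. This maximum is $1$-Lipschitz in $Z$, so its variance is at most one. By (F4) and Jensen's inequality,
$$\mathbb E\max_a|G^Ta|^2\le\beta^{-2}\,\mathbb E\max_a|Z^Ta|^2\le C(d+\omega^2).$$

Set $D=d$ for non-adaptive schemes and $D=d+\omega^2$ for adaptive ones. Then (17) yields
$$\mathcal I\le\frac{CTm}{\sigma^2}\min\Big\{\frac{mD}{n\sigma^2},\,d\Big\}.$$
Combining this with (16) gives $T\ge cQ(D)/\varepsilon$, which completes the proof of Theorem 1. ∎

## VI. DISCUSSION AND CONCLUSION

Under Assumptions 1 and 2, the feedback effect identified in [3] persists when measurement vectors are constrained, and the Gaussian width measures how much of it remains. At high accuracy, two dictionaries of comparable width need the same number of vectors up to a constant, whatever their other structure. The gain is limited either by the dictionary, through $\omega^2/d$, or by the noise level, through $n\sigma^2/m$. In particular, it is bounded throughout the range $d/n\le\sigma^2\le m/n$.

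The lower bounds hold on average over subspaces, and hence in the worst case. The upper bounds are for random subspaces. When $\mathcal A$ is the whole sphere, a random rotation extends them to every fixed subspace. For other dictionaries we make no worst-case claim.

We have not determined for which dictionaries the start-up factor $\Lambda$ is necessary at constant accuracy. Our scheme also works in blocks and uses the isotropy of the weights. It remains to be seen whether a GROUSE update with rounded anchors attains the same bounds, and whether the width plays the same role for unequal signal powers or a moving subspace.

## REFERENCES

[1] L. Balzano, R. Nowak, and B. Recht, "Online identification and tracking of subspaces from highly incomplete information," in *Allerton Conference on Communication, Control, and Computing*, 2010.

[2] D. Zhang and L. Balzano, "Convergence of a Grassmannian gradient descent algorithm for subspace estimation from undersampled data," arXiv:1610.00199, 2016.

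[3] G. Ongie, D. Hong, D. Zhang, and L. Balzano, "Enhanced online subspace estimation via adaptive sensing," in *Asilomar Conference on Signals, Systems, and Computers*, 2017.

[4] M. A. Davenport, A. K. Massimino, D. Needell, and T. Woolf, "Constrained adaptive sensing," *IEEE Transactions on Signal Processing*, vol. 64, no. 20, 2016.

[5] V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer, 1986.

[6] A. Saad-Falcon, B. Ancelin, and J. Romberg, "Global convergence of adaptive sensing for principal eigenvector estimation," in *ICML*, 2026; arXiv:2505.10882.

[7] A. Gonen, D. Rosenbaum, Y. C. Eldar, and S. Shalev-Shwartz, "Subspace learning with partial information," *Journal of Machine Learning Research*, vol. 17, 2016.

[8] G. Ongie, D. Hong, D. Zhang, and L. Balzano, "Online estimation of coherent subspaces with adaptive sampling," in *IEEE Statistical Signal Processing Workshop*, 2018.

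[9] A. Krishnamurthy and A. Singh, "On the power of adaptivity in matrix completion and approximation," arXiv:1407.3619, 2014.

[10] M. Azizyan, A. Krishnamurthy, and A. Singh, "Extreme compressive sampling for covariance estimation," arXiv:1506.00898, 2015.

[11] T. Lattimore and B. Hao, "Bandit phase retrieval," arXiv:2106.01660, 2021.

[12] B. Huang, K. Huang, S. M. Kakade, J. D. Lee, Q. Lei, R. Wang, and J. Yang, "Optimal gradient-based algorithms for non-concave bandit optimization," arXiv:2107.04518, 2021.

[13] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," in *Advances in Neural Information Processing Systems*, 2014.

[14] A. Maiti, Y. Xu, and K. Jamieson, "On the power of adaptivity for ε-best arm identification in linear bandits," arXiv:2605.15663, 2026.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

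[16] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[17] J. A. Tropp, "A comparison principle for functions of a uniformly random subspace," *Probability Theory and Related Fields*, vol. 153, 2012.

[18] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[19] P. E. Jupp, "A van Trees inequality for estimators on manifolds," *Journal of Multivariate Analysis*, vol. 101, 2010.
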